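# Batch Adjustment by Multiclass Distance Weighted Discrimination Can Be Undone

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiclass Distance Weighted Discrimination (MDWD) adjusts for batch effects by shifting each batch within the subspace spanned by the fitted direction vectors. We ask how much information this adjustment destroys. When the dimension is at least the sample size, the answer is essentially none. For any number $K$ of batches, and for almost every data set in which enough samples have zero slack, the adjusted data matrix alone determines the batches and the raw data, up to one common translation. Mean centering and adjustment by the hard margin Support Vector Machine have no such property. We also locate the removed batch effect. In the high dimensional limit, the last $K-1$ principal components of the adjusted data separate the batches, and their directions span the raw mean differences. A closed form expression in these components restores the mean differences for two batches, and for any number of batches in a balanced Gaussian model.

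## 1 Introduction

Distance Weighted Discrimination (DWD) was introduced by Marron et al. (2007) as a classifier for High Dimension Low Sample Size (HDLSS) data. One of its main uses is batch adjustment (Benito et al. (2004)), where two batches are moved along the DWD direction until their projected means agree. Huang et al. (2010) proposed a multiclass version, MDWD, which adjusts $K$ batches in one step. On glioblastoma data they found that batches which were separated in the first four Principal Components (PCs) became well mixed.

This leaves open whether the batch effect has left the data. Mean centering certainly discards it, since its output does not depend on the batch means. MDWD adjustment looks similar, but its subspace is fitted to the data that it then modifies. This article asks whether someone who receives only the adjusted matrix can reconstruct the raw one.

Work on batch adjustment has concentrated on other issues. These include empirical comparisons (Chen et al. (2011)), distortion of later inference (Nygaard et al. (2016)) and minimax rates in a mixture model (Cao and Ma (2025)). The closest results come from the literature on removing a label from vector representations. Haghighatkhah et al. (2021) studied projections that destroy linear separability. Belrose et al. (2023) showed that equal class means are exactly what prevents linear prediction of the label under all convex losses. In the other direction, Gonen and Goldberg (2019) found experimentally that debiased word embeddings retain the removed attribute. Johansson (2024) proved that, after the mean difference is projected out, a leave-one-out nearest centroid rule never classifies a sample with positive margin. He also recovered the labels experimentally by anti-clustering. These findings concern the labels. We know of no earlier result that recovers the removed vectors, and hence the raw data.

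We prove that MDWD adjustment is invertible almost everywhere, up to a common translation, provided that enough samples have zero slack. For the hard margin problem it suffices that each batch has $2K$ samples. The result is exact at fixed dimension and sample size, and it requires no statistical model. The mechanism is the feature that distinguishes DWD from the Support Vector Machine (SVM): every sample has a weight that varies with its distance from the boundary. The optimality conditions record these weights in the adjusted data, and the weights record how far apart the batches were. Optimality conditions were used to reconstruct training data from a released classifier by Haim et al. (2022). In our problem neither the classifier nor the labels are released.

Section 2 reviews the adjustment, and Section 3 gives a reconstruction method. Section 4 states the theoretical results. Section 5 gives examples of related adjustments that cannot be undone, and Section 6 discusses limitations. All proofs are in the Appendix.

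## 2 Batch Adjustment

The data are $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$ with $d\ge n$, and labels $y_i\in\{1,\dots,K\}$ defining nonempty batches $I_1,\dots,I_K$. Put $p=K-1\ge 1$ and $\mathcal H=\{u\in\mathbb R^K:\mathbf 1^Tu=0\}$. Let $E$ be the $n\times K$ batch indicator matrix and $M=(m_1,\dots,m_K)$ the matrix of batch means. For any array indexed by the samples, a superscript $c$ means that batch means have been subtracted. Thus $X^c=X-ME^T$.

Given $W=(w_1,\dots,w_K)$ and $\beta\in\mathcal H$, sample $i$ has score $f_i=W^Tx_i+\beta$ and margins $r_{ik}=(e_{y_i}-e_k)^Tf_i$ for $k\ne y_i$. We write $F=(f_1,\dots,f_n)$ and call $r_i=(r_{ik})_{k\ne y_i}\in\mathbb R^p$ the margin vector. After the slack variables are eliminated, MDWD solves

$$\min_{\|W\|_F\le1,\ \beta\in\mathcal H}\ \sum_{i}\sum_{k\ne y_i}l(r_{ik}),\qquad l(r)=\begin{cases}1/r,& r>C^{-1/2},\\ 2\sqrt C-Cr,&\text{otherwise.}\end{cases}\tag{1}$$

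The tuning parameter $C\in(0,\infty]$ is fixed. The value $C=\infty$ gives the hard margin problem, with $l(r)=\infty$ for $r\le0$.

Define the $n\times K$ weight matrix $A$, with rows $a_i^T$, by

$$a_i=\sum_{k\ne y_i}\alpha_{ik}(e_{y_i}-e_k),\qquad \alpha_{ik}=\max(r_{ik},C^{-1/2})^{-2}.\tag{2}$$

Its $k$th column $A_k$ is positive on $I_k$ and negative elsewhere. For affinely independent samples, Lemma 1 in the Appendix shows that the solution is characterized by

$$XA=\lambda W,\qquad A^T\mathbf 1=0,\qquad \|W\|_F=1,\qquad\lambda>0.\tag{3}$$

The MDWD subspace is the column space $\mathcal W=\operatorname{col}W$, which has dimension $p$. Let $P$ be the orthogonal projection onto it, and let $Q=I-P$.

The adjustment moves all projected batch means to one fixed point of $\mathcal W$. We take this point to be the origin, so the adjusted data are

$$\tilde X=X-PME^T.\tag{4}$$

Let $\tilde X_0$ be $\tilde X$ with its overall mean subtracted. This matrix is the same for every choice of the common point.

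A sample is *free* if all its margins exceed $C^{-1/2}$, so that its slack variables vanish. A labeled data set is *regular* if its samples are affinely independent and at least one of the following holds:

- (F1) all samples are free, and each batch has at least $2K$ samples;
- (F2) each batch has at least $K^2$ free samples.

When $C=\infty$ and each batch has at least $2K$ samples, almost every data set is regular.

## 3 Methodology

By (3), $XA=PXA$. Writing $+$ for the Moore–Penrose inverse, we obtain

$$\tilde XA=PX^cA=(W^T)^+F^cA.\tag{5}$$

If $F^cA$ has rank $p$, the relative shift of batches $j$ and $k$ is therefore

$$P(m_j-m_k)=\tilde XA\,(F^cA)^+(\bar f_j-\bar f_k),\tag{6}$$

where $\bar f_j$ is the mean score in batch $j$. When all samples are free, (2) determines $F$ from $A$. The weights are then all that is needed to undo the adjustment. They are needed only up to scale, since (6) is unchanged when $(A,F)$ is replaced by $(sA,s^{-1/2}F)$.

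Equation (5) also shows that $\tilde XA$ is small when the batches vary little along $\mathcal W$. This suggests looking for the weights among the last PCs, by the following steps.

1. Let $U$ and $V$ hold the left and right singular vectors of $\tilde X_0$ numbered $n-K+1,\dots,n-1$ in decreasing order of singular value. These are the directions and normalized scores of the last $p$ PCs.
2. Put $\hat A=VV^TE$.
3. Let $\hat f_i\in\mathcal H$ be the score whose margins are $|\hat A_{ik}|^{-1/2}$, $k\ne y_i$.
4. Let $\hat D_{jk}$ be the right side of (6) with $(\hat A,\hat F)$ in place of $(A,F)$.

These steps use only the adjusted data and the labels.

## 4 Theoretical Properties

Section 4.1 treats exact invertibility. Section 4.2 studies the last PCs and the estimator $\hat D_{jk}$.

### 4.1 Invertibility of MDWD Adjustment

**Theorem 1.** *Fix $K\ge2$, $d\ge n$ and $C\in(0,\infty]$. There is a Lebesgue null set $\mathcal N\subset\mathbb R^{d\times n}$ with the following properties.*

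*(i) Suppose that $(X,y)$ and $(X',y')$ are regular, that $X,X'\notin\mathcal N$, and that $\tilde X=\tilde X'$. Then $y$ and $y'$ define the same partition, and $X'=X+b\mathbf 1^T$ for some $b\in\mathcal W$.*

*(ii) Up to translation, only finitely many regular $(X,y)$ with $X\notin\mathcal N$ share a given value of $\tilde X_0$.*

Translating $X$ by a vector in $\mathcal W$ does not change $\tilde X$. So the adjustment loses exactly $K-1$ numbers, and none of them describes a difference between batches. Mean centering loses $Kd$ numbers. For regular data drawn from any density, every translation invariant statistic of the raw data is almost surely a function of the adjusted data. Part (ii) covers other choices of the common point, and data that are recentered before release.

### 4.2 The Last Principal Components

Let $\sigma$ be the smallest nonzero singular value of $X^c$, and put

$$\eta=\|PX^c\|/\sigma,$$

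using the operator norm. Thus $\eta^2$ compares the largest within-batch variance along $\mathcal W$ with the smallest nonzero eigenvalue of the within-batch covariance. We write $\angle$ for the largest principal angle between two subspaces.

**Theorem 2.** *For almost every regular data set, $F^cA$ has rank $p$, the adjusted samples are affinely independent, and*

$$\sin\angle(\operatorname{col}U,\mathcal W)\le\eta,\qquad \sin\angle(\operatorname{col}V,\operatorname{col}A)\le\eta^2.$$

Affine independence implies that the adjusted batches are still perfectly linearly separable. It also implies that no two adjusted batch means coincide, so $\mathcal W$ contains no difference $m_j-m_k$ with $j\ne k$.

The ratio $\eta$ is small under the HDLSS geometric representation of Hall et al. (2005), which we assume in the following form.

**(G)** The labels and $C$ are fixed, each batch has at least $2K$ samples, and $X$ has a density for each $d$. As $d\to\infty$, the quantities $d^{-1}\|x_i-x_{i'}\|^2$, $i\ne i'$, converge in probability to constants that depend only on $(y_i,y_{i'})$. These constants are the squared distances of $n$ affinely independent points.

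An example is the Gaussian model $x_i=b_{y_i}+\varepsilon_i$, where the $\varepsilon_i\sim N(0,I_d)$ are independent and each $d^{-1}\|b_j-b_k\|^2$ converges. Let $\mathcal B$ be the space of vectors in $\mathbb R^n$ that are constant on each batch and sum to zero.

**Theorem 3.** *Assume (G). Then $\eta\to0$ in probability, and*

$$\angle(\operatorname{col}V,\mathcal B)=O_P(\eta),\qquad \angle(\operatorname{col}U,\operatorname{span}\{m_j-m_k\})=O_P(\eta).$$

*In the Gaussian model, $\eta=O_P(d^{-1/2})$. Moreover, for all $j\ne k$,*

$$\frac{\|\hat D_{jk}-(m_j-m_k)\|}{\|m_j-m_k\|}\to0\quad\text{in probability}$$

*in each of the following cases:*

*(a) $K=2$;*

*(b) the model is Gaussian, the batch sizes are equal, and the limit of $d^{-1}\|b_j-b_k\|^2$ is the same for all $j\ne k$.*

A scatter plot of the last $K-1$ normalized PC scores will thus show one tight cluster for each batch, however well mixed the first PCs appear. The distance condition in (b) holds almost surely when all coordinates of the batch effects are independent draws from one distribution with finite variance.

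## 5 Examples

The following examples show that a data dependent subspace is not enough for invertibility.

**Example 1.** Let $K=2$, and use the mean difference as the direction in (4). The result is mean centering followed by a common translation. Hence $\tilde X_0=X^c$, which does not depend on $m_1-m_2$.

**Example 2.** Let $K=2$, and use the hard margin SVM direction, which joins the closest points of the two convex hulls. Moving the batches further apart along this direction keeps those points closest, so the direction does not change. A half-line of raw data sets, with batch effects of unbounded size, therefore gives the same adjusted data.

**Example 3.** Consider MDWD with equal batch sizes. Let $W$ be the normalization of $M(KI-\mathbf 1\mathbf 1^T)$, and let $\beta=0$. If $C$ is so small that no margin exceeds $C^{-1/2}$, then $A=CE(KI-\mathbf 1\mathbf 1^T)$ and (3) holds. The subspace $\mathcal W$ contains all mean differences, and again $\tilde X_0=X^c$. Some condition on free samples is therefore necessary in Theorem 1.

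## 6 Discussion

On almost all regular data, MDWD adjustment shrinks the batch effect but keeps all the information about it. This is compatible with its usefulness in analyses driven by directions of large variance. It does mean that plots of the first PCs cannot certify removal. The adjustment should also not be relied on to conceal the sources of the samples or the differences between those sources.

If overlap of the batches is the goal, a different shift within $\mathcal W$ achieves it. Replace $PM$ in (4) by $\lambda W(E^TA)^+$. By (3) and Lemma 1, the resulting matrix times $A$ is zero. The margins $r'_{ik}$ of any linear classifier on these data then satisfy $\sum\alpha_{ik}r'_{ik}=0$, so they cannot all be positive.

Our results have several limitations. They assume exact arithmetic. Under (G) the last $p$ singular values are $O_P(\eta^2\sqrt d)$, so rounding or added noise may defeat the method of Section 3, and we report no numerical experiments. Strong biological components can violate (G), in which case Theorems 1 and 2 still hold but $\eta$ need not be small. Finally, we give no efficient algorithm for the exact inverse, and we do not claim that the counts $2K$ and $K^2$ are minimal.

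## Appendix

We use the following standard facts about semialgebraic sets (Bochnak et al. (1998)):

- Sets defined from polynomial inequalities by first-order formulas are semialgebraic.
- Such a set is null if and only if it has empty interior, if and only if it has less than full dimension. It is finite if it is discrete.
- Semialgebraic maps do not increase dimension, and are $C^1$ outside a closed null semialgebraic set.
- The dimension of a family is at most that of its base plus that of its largest fiber.

All exceptional sets below are semialgebraic. *Generic* means outside a null set of this kind.

**Lemma 1.** *(i) The kernels of $A$ and $E^TA$ are spanned by $\mathbf 1$.*

*(ii) For data in any dimension, a solution of (3) solves (1). In that case $W$ and $A$ are unique, and so is $\beta$ if some sample is free.*

*(iii) For affinely independent samples, (3) has a solution, $W$ has rank $p$, and*

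$$\{v:\mathbf 1^Tv=0,\ QXv=0\}=\operatorname{col}A.\tag{7}$$

*Proof.* (i) Clearly $A\mathbf 1=0$. If $E^TAu=0$ and $u_j$ is a largest coordinate of $u$, then $\sum_{i\in I_j}\sum_{k\ne j}\alpha_{ik}(u_j-u_k)=0$. So $u$ is constant.

(ii) Equations (3) are the Karush–Kuhn–Tucker conditions of the convex problem (1). Every solution minimizes the Lagrangian, whose term $\lambda\|W\|_F^2/2$ makes $W$ unique. On a segment of solutions each $l(r_{ik})$ is affine, so $\alpha_{ik}=-l'(r_{ik})$ is constant. The weights of a free sample determine its margins, and hence $\beta$.

(iii) Some classifier has all its margins $r'_{ik}$ positive, and the objective is coercive in $\beta$. So a minimizer exists, with multiplier $\lambda\ge0$. If $\lambda=0$, then $\sum\alpha_{ik}r'_{ik}=0$, which is impossible. Finally, $X$ is injective on $\mathbf 1^\perp\supset\operatorname{col}A$ and $\mathcal W=X\operatorname{col}A$. This gives the rank and (7). □

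When $C=\infty$, the Hessian of the Lagrangian is positive definite. By the implicit function theorem, a solution of (3) is then analytic in the data.

**Reduction to dimension $p$.** Call $T=(t_1,\dots,t_n)\in\mathbb R^{p\times n}$ *admissible* if (3), with $T$ as the data, has a solution with $W$ of rank $p$ that satisfies (F1) or (F2). This solution is unique. Minimizers for nearby data are close to it by convexity, so the admissible set is open.

Let $X$ be regular, and let $R$ be an orthogonal matrix whose first $p$ columns span $\mathcal W$. Then

$$X=R\begin{pmatrix}T\\Y\end{pmatrix},\qquad \tilde X=R\begin{pmatrix}T^c\\Y\end{pmatrix},\qquad YA(T)=0,\tag{8}$$

where $T$ is admissible and has the same scores and weights as $X$. Every admissible $T$ arises in this way, by taking $\ker Y=\operatorname{col}A(T)$.

We will also construct data from scores. Let $F$ have columns in $\mathcal H$, define $A$ by (2), and suppose that

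$$A^T\mathbf 1=0,\qquad FA-(FA)^T=0,\tag{9}$$

with $FA$ positive definite on $\mathcal H$. Write $FA=\lambda W^TW$ with $W\in\mathbb R^{p\times K}$ and $\|W\|_F=1$. For any $\beta\in\mathcal H$, solve $W^TT+\beta\mathbf 1^T=F$ for $T$. Then $W^T(TA-\lambda W)=0$, so (3) holds. The scores of an admissible $T_0$ satisfy all these conditions. Hence every solution of (9) near those scores comes from an admissible $T$ near $T_0$.

The next lemma is a dimension count familiar from identifiability theory; compare Sontag (2002).

**Lemma 2.** *Let $Z_{1,\theta},\dots,Z_{m,\theta}\subset\mathbb R^p$ be semialgebraic families of null sets, indexed by fewer than $m$ real parameters $\theta$. For generic $(t_1,\dots,t_m)$, there is no $\theta$ such that $t_i\in Z_{i,\theta}$ for all $i$.*

*Proof.* The exceptional tuples form a set of dimension at most $(m-1)+m(p-1)<mp$. □

Margins depend on the fitted classifier, so their genericity needs proof.

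**Lemma 3.** *Let $\mathcal Z\subset(\mathbb R^p)^m$ be null and semialgebraic. For generic admissible $T$, no $m$ distinct free samples from one batch have their tuple of margin vectors in $\mathcal Z$.*

*Proof.* A linear combination of the left sides of (9) has the form $\sum_ia_i^T(b+\Omega f_i)$, where $b\in\mathcal H$ and $\Omega$ is skew-symmetric on $\mathcal H$. A free sample in batch $j$ contributes

$$\phi_j(f)=\sum_{k\ne j}r_k^{-2}(e_j-e_k)^T(b+\Omega f),\qquad r_k=(e_j-e_k)^Tf.$$

The $r_k$ are linear coordinates on $\mathcal H$. The monomials $r_k^{-2}$ and $r_lr_k^{-2}$ are distinct and nonconstant. So if $(b,\Omega)\ne0$, then $\phi_j$ is nonconstant and its critical set is null.

The quadruple $(W,\beta,b,\Omega)$, with $W\mathbf 1=0$ and $W$ of rank $p$, has $p^2+2p+p(p-1)/2=3Kp/2$ parameters. Outside any given batch there are at least $2Kp$ free samples. Apply Lemma 2 to the points $t_i$, for each possible choice of $2Kp$ indices. For generic $T$, no nonzero $(b,\Omega)$ makes the scores of all these free samples critical.

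The derivative of (9) with respect to these scores is therefore onto. By the implicit function theorem, any small change of the free scores in the given batch extends to a nearby solution of (9), and so to a nearby admissible $T$. If the conclusion failed for a fixed tuple of samples on an open set of $T$, then $\mathcal Z$ would have interior. □

**Lemma 4.** *Generic admissible $T$ has the following properties.*

*(a) The matrix $N=T^cA$ has rank $p$.*

*(b) The derivative $DA$ exists at $T$, and there is $J\in\mathbb R^{n\times p}$ with $J^TA=0$ such that $J^TDA[\mu E^T]=0$ only if the columns of $\mu\in\mathbb R^{p\times K}$ are equal.*

*(c) If $T'$ is admissible for the same labels, $T'^c=T^c$ and $\operatorname{col}A(T')=\operatorname{col}A(T)$, then $T'$ is a translate of $T$.*

*(d) A set of columns of $T^c$ sums to zero only if it is indexed by a union of batches.*

*Proof of (a).* Consider the functions

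$$\phi(r)=\sum_ku_kr_k+\sum_k\Big(v_k+\sum_lv_{lk}r_l\Big)r_k^{-2}.\tag{10}$$

Suppose that $\nabla\phi$ vanishes at the $2p+1$ points $\mathbf 1+(s-1)e_l$, where $s\in\{1,2,3\}$ and $l$ runs over the coordinates. Along the $l$th line, for $k\ne l$, the derivative $\partial_k\phi$ equals a constant plus $v_{kl}s^{-2}-2v_{lk}s$. By Descartes' rule of signs, a nonzero combination of three powers has at most two positive roots. So $v_{kl}=v_{lk}=0$. Along the $k$th line we then have $\partial_k\phi=u_k-v_{kk}s^{-2}-2v_ks^{-3}$, and the remaining coefficients vanish too.

This is a rank condition, so it holds for generic tuples of $2p+1$ points. By Lemma 3 we may assume that it holds for the free samples of each batch.

We claim that the map sending $F$ to the left sides of (9) together with $F^cA$ is a submersion in the free scores. A linear combination of its components is

$$\sum_ia_i^T\{b+\Omega f_i+S(f_i-\bar f_{y_i})\},$$

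where $S$ is a linear map of $\mathcal H$. Its gradient in a free score of batch $j$ is the gradient of

$$f\mapsto\sum_{k\ne j}r_k^{-2}(e_j-e_k)^T\{b+\Omega f+S(f-\bar f_j)\}-\bar a_j^TSf,$$

with the batch means $\bar f_j$ and $\bar a_j$ held fixed. This function has the form (10). If all the gradients vanish, then all its coefficients vanish, and in particular $S^T\bar a_j=0$ for every $j$. The $\bar a_j$ span $\mathcal H$ by Lemma 1(i), so $S=0$. Then $b=0$ and $\Omega=0$, which proves the claim.

We can thus perturb $F$ arbitrarily little, keeping (9), so that $F^cA=W^TN$ has rank $p$. The set where (a) fails therefore has empty interior.

*Proof of (b).* We may assume that the solution is $C^1$ near $T$. Translate $T$ so that $\beta=0$, and let dots denote derivatives in the direction $\mu E^T$. A translation by $b$ changes $\beta$ by $-W^Tb$ and leaves $A$ unchanged. It therefore suffices to consider the $p^2$-dimensional space $\mathcal M$ of those $\mu$ for which $\dot\beta=0$.

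For a free sample $i\in I_j$,

$$\dot a_i=-2\sum_{k\ne j}\{h_{jk}(r_i)+\gamma_{jk}\}\,r_{ik}^{-3}(e_j-e_k),\qquad\gamma_{jk}=(w_j-w_k)^T\mu_j,$$

where $h_{jk}(r_i)=(\dot w_j-\dot w_k)^Tt_i$ is a linear form in $r_i$. Consider the following condition.

**(Z)** For each $j\ne k$, some linear combination of evaluations at the free margin vectors of batch $j$ is nonzero on $r_k^{-3}$, and is zero on all other $r_m^{-3}$ and on all $r_lr_m^{-3}$ (including $l=m$).

Under (Z), there are vectors $z_{jk}\in\mathbb R^n$ with

$$z_{jk}^TA=0,\qquad z_{jk}^T\dot A=\gamma_{jk}(e_j-e_k)^T.$$

The $Kp$ linear forms $\gamma_{jk}$ vanish together only at $\mu=0$. Select $p^2$ of them that form a basis of the dual of $\mathcal M$. Regard the selected pairs $(j,k)$ as the edges of a multigraph on $K$ vertices. Any $q\le p$ vertices span at most $q(q-1)\le p(q-1)$ edges, and all $K$ vertices span $p(K-1)$ edges.

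By the theorem of Nash-Williams (1964), the edges of a loopless multigraph in which every $q\ge1$ vertices span at most $p(q-1)$ edges can be partitioned into $p$ forests. Let column $s$ of $J$ be the sum of the $z_{jk}$ over forest $s$. The vectors $e_j-e_k$ along a forest are linearly independent. So $J^T\dot A=0$ forces every selected $\gamma_{jk}$ to vanish, and $\mu=0$. Thus (Z) implies (b).

Condition (Z) involves $p^2+p\le K^2$ distinct monomials. Under (F2) it holds generically, by Lemma 3.

Under (F1) the solution agrees locally with the hard margin solution, so we may take $C=\infty$. We first construct one example. In batch $j$, use the $2p$ margin vectors $c_j(\mathbf 1+\delta e_l)$ and $2c_j(\mathbf 1+\delta e_l)$, $l\ne j$, and give the remaining samples the margin vector $c_j\mathbf 1$. Choose $c_j>0$ so that $\sum_{i\in I_j}a_i=\sum_k(e_j-e_k)$. Then $A^T\mathbf 1=0$.

The matrix $\sum_{i\in I_j}f_ia_i^T$ has zero row and column sums and is invariant under permutations fixing $j$, so it is symmetric. At $\delta=0$ it is a positive multiple of $(e_j-\mathbf 1/K)(e_j-\mathbf 1/K)^T$. Hence $FA$ is positive definite on $\mathcal H$ for small $\delta>0$, and these scores come from an admissible $T$.

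In this example, evaluation at $r$ minus four times evaluation at $2r$ annihilates every monomial of degree $-2$. It sends $r_k^{-3}$ to $r_k^{-3}/2$. The $p$ vectors $(r_k^{-3})_k$ obtained from $r=c_j(\mathbf 1+\delta e_l)$ are linearly independent. So (Z) holds, and hence so does (b).

Since $d\ge n$, the affinely independent $X$ form a connected open set. On it, $T$ in (8) can be chosen locally as an analytic function of $X$, and (b) does not depend on the choice. Failure of (b) means that a $p^2\times p^2$ determinant vanishes for every $J$ with $J^TA=0$, which is locally a system of analytic equations in $X$. By the example and the identity theorem, (b) fails on no open set of $X$. It therefore fails on no open set of admissible $T$.

*Proof of (c).* Write $t_i'=t_i+\delta_{y_i}$, and fix $j\ne k$. The columns $A_l$, $l\ne j$, form a basis of $\operatorname{col}A$, so $A'_k=\sum_{l\ne j}\rho_lA_l$. Put $g(r)=\sum_l\rho_lr_l^{-2}$.

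On batch $j$ we have $r'_{ik}=\ell(r_i)$, where $\ell$ is the affine function $t\mapsto(w'_j-w'_k)^T(t+\delta_j)+\beta'_j-\beta'_k$ written in the coordinates $r$. Each $i\in I_j$ that is free for $T$ has $\alpha'_{ik}=g(r_i)$. It therefore satisfies

$$g(r_i)=C\qquad\text{or}\qquad \ell(r_i)>0\ \text{ and }\ \ell(r_i)^2g(r_i)=1.$$

The pair $(g,\ell)$ has $2p+1<2K$ parameters, and $g$ is not identically $C$. By Lemmas 2 and 3, for generic $T$ we must have $\ell^2g\equiv1$, and the first alternative cannot hold at all these samples.

The units in the ring of Laurent polynomials are monomials. Hence $\ell=\kappa r_l$ and $A'_k=\kappa^{-2}A_l$ for some $l$, with $\kappa>0$ by the second alternative. The signs of the columns force $l=k$. In particular $\kappa=\kappa_k$ does not depend on $j$.

Comparing linear parts in $\ell=\kappa_kr_k$ gives $w'_j-w'_k=\kappa_k(w_j-w_k)$ for all $j\ne k$. Exchanging $j$ and $k$ shows that all $\kappa_k$ are equal. Since $W\mathbf 1=W'\mathbf 1=0$ and both matrices have norm one, $W'=W$ and $\kappa_k=1$. The constant terms now give $W^T\delta_j=\beta-\beta'$ for every $j$. So all $\delta_j$ are equal.

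*Proof of (d).* For any other set of indices, the sum is a nonzero linear function of $T$. □

In (8), choose $R$ as a semialgebraic function of $\mathcal W$. The objects $\mathcal W$, $T$ and $Y$ range over sets of dimensions $p(d-p)$, $pn$ and $(d-p)(n-p)$, which sum to $dn$. So a property that holds for generic $T$, and for generic $Y$ given $T$, holds for generic regular $X$.

**Proof of Theorem 1:** We first prove local injectivity. Take a generic regular $X$, so that the solution is $C^1$ near $X$ and $T$ satisfies Lemma 4. Consider a direction $\dot X$ in which the derivative of $\tilde X$ has equal columns. We show that $\dot X$ has equal columns.

Along this direction, choose $R$ in (8) differentiably, with

$$R^T\dot R=\begin{pmatrix}0&-\Gamma^T\\ \Gamma&0\end{pmatrix}.$$

Then $\dot T^c-\Gamma^TY$ and $\dot Y+\Gamma T^c$ both have equal columns, and $\dot YA+Y\dot A=0$. Let the columns of $B$ be a basis of $\mathcal B$. The first statement gives $\dot T^c=\Gamma^TY^c$ and $\Gamma^TYB=0$. The other two give $\Gamma N=Y\dot A$. Up to a translation, $\dot T=\dot T^c+\mu E^T$ with $\mu\mathbf 1=0$. Hence

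$$\Gamma N=Y\,DA[\Gamma^TY^c+\mu E^T],\qquad\Gamma^TYB=0.\tag{11}$$

This system is linear in $(\Gamma,\mu)$, with coefficients polynomial in $Y$. If it has only the zero solution for one $Y$ with $YA=0$, then the same is true for generic such $Y$.

To find one, note that $T^cB=0$. With Lemma 4(a), this gives $\mathcal B\cap\operatorname{col}A=\{0\}$. We can therefore perturb $J$ in Lemma 4(b), keeping $J^TA=0$, so that $J^TB$ is also invertible. Let $Y_0$ be $J^T$ followed by $d-2p$ zero rows. Substituting $Y=\epsilon Y_0$ and $\Gamma=\epsilon\Gamma_0$ in (11) gives

$$\Gamma_0N=Y_0\,DA[\epsilon^2\Gamma_0^TY_0^c+\mu E^T],\qquad\Gamma_0^TY_0B=0.$$

Consider this system at $\epsilon=0$. By the second equation, the first $p$ rows of $\Gamma_0$ vanish. The first equation then gives $J^TDA[\mu E^T]=0$, so $\mu=0$. Finally $\Gamma_0N=0$, so $\Gamma_0=0$. Injectivity is an open condition, so it persists for small $\epsilon\ne0$.

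For generic $X$ we conclude that $\Gamma=0$ and $\mu=0$. Thus $\dot T$, $\dot Y$ and $\dot X$ have equal columns.

Now write $X=X_0+g\mathbf 1^T$ with $X_0\mathbf 1=0$. The projection $P$ depends only on $X_0$ and the labels. The adjustment of $X_0$ is $\tilde X_0$, and

$$\tilde X=\tilde X_0+Qg\mathbf 1^T.$$

Let $\mathcal G$ be the set of regular centered pairs $(X_0,y)$ for which Lemma 4 holds and $X_0\mapsto\tilde X_0$ is locally $C^1$ with injective derivative. For each $y$, it omits only a null set of regular centered matrices. The fibers of this map on $\mathcal G$ are discrete and semialgebraic, and hence finite. Put into $\mathcal N$ every $X$ for which some regular $(X_0,y)$ lies outside $\mathcal G$. This proves (ii).

Fix $(X_0,y)\in\mathcal G$. If a member of its finite fiber has projection $P'\ne P$, then $P'Q\ne0$, because $P$ and $P'$ have equal rank. So the set of $g$ with $P'Qg=0$ is null. Add all the corresponding $X$ to $\mathcal N$, which remains null by Fubini's theorem.

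Under the hypotheses of (i), $\tilde X_0=\tilde X_0'$ and $Qg=Q'g'$. Hence $P'Qg=0$, and so $P'=P$. Use the same $R$ in (8) for both data sets. Then $T'^c=T^c$ and $Y'=Y$. By Lemma 4(d), each of the $K$ batches of $y'$ is a union of batches of $y$. The partitions therefore agree, and we may renumber so that $y'=y$. By (7), $\operatorname{col}A'=\operatorname{col}A$. Lemma 4(c) now shows that $T'$ is a translate of $T$, which proves (i). □

**Proof of Theorem 2:** By Lemma 4(a), $F^cA=W^TX^cA$ has rank $p$ for generic regular $X$. By (5), $\tilde X_0$ then maps $\operatorname{col}A$ bijectively onto $\mathcal W$. If $\mathbf 1^Tv=0$ and $\tilde Xv=0$, then $QXv=0$. So $v\in\operatorname{col}A$ by (7), and $v=0$. This proves affine independence.

Write the singular value decomposition as $\tilde X_0=U_1\Sigma_1V_1^T+U\Sigma V^T$, with the first $n-K$ components in the first term. The matrix $X^c$ has rank $n-K$, and $\tilde X_0\tilde X_0^T\succeq X^cX^{cT}$. Hence $\Sigma_1\succeq\sigma I$. Since $P\tilde X_0=PX^c$,

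$$\|PU_1\|=\|PX^cV_1\Sigma_1^{-1}\|\le\eta.$$

As $\mathcal W\subset\operatorname{col}\tilde X_0$, this is the first bound. For $u\in\operatorname{col}A$, equation (5) gives $\tilde X_0u=PX^cu^c$. Therefore

$$\|V_1^Tu\|=\|\Sigma_1^{-1}(PU_1)^TPX^cu^c\|\le\eta^2\|u^c\|.\tag{12}$$

The columns of $V_1$ and $V$ span $\mathbf 1^\perp$, so the second bound follows. □

**Proof of Theorem 3:** Limits and orders are in probability unless stated otherwise.

For the hard margin problem, the matrix $W^TW$ and the scaled margins $r_{ik}/\sqrt d$ are continuous functions of the distances between the points $x_i/\sqrt d$. The limiting configuration is invariant under permutations within batches. By uniqueness, $r_{ik}/\sqrt d$ converges to a positive number depending only on $(y_i,k)$. Hence, with probability tending to one, this solution also solves (1) for the given $C$, and (F1) holds. Theorem 2 then applies.

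The matrix $W^TW$ converges to a matrix of rank $p$, and $\sigma/\sqrt d$ has a positive limit. Since $F^c=W^TX^c$, we get $\eta\asymp\|F^c\|/\sqrt d\to0$. By (2), $dA$ converges to a matrix with column space $\mathcal B$, and $dA^c=O(\eta)$. So $\angle(\operatorname{col}A,\mathcal B)=O(\eta)$. The condition number of $X$ on $\mathbf 1^\perp$ is bounded, so $\angle(\mathcal W,X\mathcal B)=O(\eta)$ as well. Since $X\mathcal B=\operatorname{span}\{m_j-m_k\}$, Theorem 2 gives both angle bounds.

We next show that, for $K=2$ and in the Gaussian model,

$$\|(F^cA)^+\|=O(\sqrt d\,\eta^{-2}).\tag{13}$$

If $K=2$, then $F^cA$ acts on $\mathcal H$ as the scalar

$$\sum_i(r_i-\bar r_{y_i})(r_i^{-2}-\bar r_{y_i}^{-2})\asymp-d^{-3/2}\sum_i(r_i-\bar r_{y_i})^2\asymp-d^{-1/2}\eta^2,$$

which gives (13).

In the Gaussian model, multiply (3) by $X^{cT}$ to obtain

$$\lambda F^{cT}=X^{cT}X^cA^c+X^{cT}ME^TA.$$

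We have $\sqrt d\,\lambda=\sqrt d\sum r_{ik}^{-1}\to\lambda_0>0$. The matrix $dE^TA$ converges to a matrix $L$ that is invertible on $\mathcal H$. The matrix $d^{-1}X^{cT}X^c$ converges to the batch centering projection. Differentiating (2) gives

$$d^{3/2}a_i^c=-H_{y_i}f_i^c+o(\|F^c\|),$$

where each $H_j$ is constant and positive definite on $\mathcal H$. With $\Pi$ the projection onto $\mathcal H$, it follows that

$$(\lambda_0I+H_{y_i})f_i^c+o(\|F^c\|)=(L+o(1))^Td^{-1/2}\,\Pi M^Tx_i^c.$$

Now $X^c$ is independent of $M$, and $d^{-1}\Pi M^TM\Pi$ has a limit that is positive definite on $\mathcal H$. So $F^c$ converges in distribution to a nondegenerate Gaussian array $(\xi_i)$ on the space of batch centered arrays in $\mathcal H^n$. In particular $\eta=O(d^{-1/2})$.

Also, $d^{3/2}F^cA$ converges in distribution to $-\sum_i\xi_i\xi_i^TH_{y_i}$. The determinant of this matrix on $\mathcal H$ is a polynomial in $\xi$. It is nonzero when the $\xi_i$ of one batch span $\mathcal H$ and all others vanish, so it is almost surely nonzero. Thus $\|(F^cA)^+\|=O(d^{3/2})$, which implies (13).

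It remains to analyze $\hat D_{jk}$. By the first angle bound, $\hat A\to A_0=(I-\mathbf 1\mathbf 1^T/n)E$. The limit of $dA$ is a positive multiple of $A_0$. In case (a) this holds because $\dim\mathcal B=1$, and in case (b) because symmetry makes all limiting margins equal. Choose $s\asymp d$ so that $A_*=sA\to A_0$, and put

$$F_*=s^{-1/2}F,\qquad N_*=F_*^cA_*^c,\qquad G=s^{1/2}(W^T)^+.$$

Then $F_*^c$ and $A_*^c$ are $O(\eta)$. By (5) and (13), $\tilde XA_*=GN_*$ and $\|N_*^+\|=O(\eta^{-2})$.

Write $\hat A=VV^TA_*\Theta$, where $\Theta$ acts on $\mathcal H$ and $\Theta\to\Pi$. By (12), $\hat A=A_*\Theta+O(\eta^3)$, so $\hat A^c=A_*^c+o(\eta)$. Within each batch, the scores are a smooth function of the weights, and all rows of $\hat A$ and $A_*$ have the same limit. Hence $\hat F=F_*+o(1)$ and $\hat F^c=F_*^c+o(\eta)$.

Both $\hat F^c\hat A$ and $N_*\Theta$ therefore equal $N_*+o(\eta^2)$, and

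$$\tilde X\hat A(\hat F^c\hat A)^+=UU^TGN_*\Theta(\hat F^c\hat A)^+=UU^TG(\Pi+o(1)).$$

Here $\|G\|=O(\sqrt d)$ and $G(\bar f_{*j}-\bar f_{*k})=P(m_j-m_k)$. Thus $\hat D_{jk}=UU^TP(m_j-m_k)+o(\sqrt d)$. Since $\|m_j-m_k\|\asymp\sqrt d$, the angle bounds complete the proof. □
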